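# Covert Black-Box Verification of Undetectable Model Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi showed how to fingerprint noisy model weights undetectably, but their verifier must read the weights. They asked whether a fingerprint can be checked through black-box queries that the model holder does not notice. We answer this question for *resamplable* training algorithms. This class includes every classifier with Gaussian noise on its output layer, whatever the rest of its architecture. The input distribution must be samplable at key generation, and the number of audits is fixed in advance.

Our verifier holds a key chosen before training and sees only predicted labels. Its queries look like ordinary inputs even to someone who has the weights. It accepts any efficiently produced model, of any architecture, whose agreement with a fingerprinted model is too high to be a coincidence. Precisely, it suffices that a redraw of the noise would come within ε of that agreement with probability at most $2^{-H}$. For output-layer noise, $H$ is proportional to the total number of audit queries times the bit length of a label. A variant is unforgeable, with an additive gap of ε. One-way functions suffice if the provider keeps a counter. For constant ε, the scheme is stateless under subexponential LPN.

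For a fixed task with deterministic clean weights, output-layer noise and constantly many labels, we determine the optimal robustness radius: it is the radius within which the trained classifier can be guessed. We also show that, in general, some restriction on the training algorithm and some bound on the number of audits are necessary.

## 1 Introduction

A stolen model need not be published. It can be served behind an API, perhaps after being reparametrized or distilled into another network. An auditor can then only ask it questions. If the host recognizes those questions, it can answer them differently at no cost to its other customers.

Lin and Shahabi [LS26] put model fingerprinting on a cryptographic footing. For training algorithms that add Gaussian noise, they embed a fingerprint that is undetectable, robust and unforgeable, using one key for many models. Their verifier reads the weights and tolerates small $\ell_2$ changes to them. Permuting the hidden units changes no prediction, yet already falls outside this guarantee. They ask [LS26, Remark 4.3] whether verification can use only black-box queries without alerting the model holder.

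The usual approach to black-box verification plants unusual behavior on secret inputs. An undetectable fingerprint cannot rely on such behavior being put in by hand, since the weights must pass for the output of ordinary training. The queries must also pass for ordinary inputs, to an adversary who can inspect every activation they cause.

**Our model.** A provider trains many classifiers for use on an input distribution $\nu$. Its key is sampled before any training. A malicious user obtains the full weights of as many models as it likes, and builds from them a *host* $F$, which may be any efficient randomized circuit. The auditor queries $F$ and sees only labels. It knows nothing about the provider's data, architecture or weights. After each of $T$ audits, the user learns the queries and the verdict. We compare a host with a model $f_w$ by their agreement and distance:

$$\mathrm{agr}(F,w)=\Pr_{x\leftarrow\nu}[F(x)=f_w(x)],\qquad d(F,w)=1-\mathrm{agr}(F,w).$$

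### 1.1 Our results

**Defining resemblance.** High agreement alone is no evidence of copying, because independently trained models also agree on most inputs. An ideal auditor would keep every released model and rerun the noisy stage of training many times, to see whether the observed agreement could be a coincidence. We say that $F$ *$(\varepsilon,H)$-resembles* $w$ if a rerun $v$ satisfies $\mathrm{agr}(F,v)>\mathrm{agr}(F,w)-\varepsilon$ with probability at most $2^{-H}$. Our verifier detects resemblance without the models and without any reruns.

**A scheme for resamplable training algorithms.** Roughly, an algorithm is *$b$-resamplable* if each prediction is determined by a $b$-bit trace, and the noise can be efficiently redrawn while preserving the traces on given inputs. With label set $Y$, Gaussian noise on the output layer of any network gives $b=\lceil\log|Y|\rceil$.

**Theorem 1.1** (informal version of Theorems 5.4 and 6.1). *Every $b$-resamplable training algorithm has an undetectable and sound black-box fingerprinting scheme for $T$ covert audits of $q$ queries each. It accepts every efficiently produced host that $(\varepsilon,H)$-resembles a released model, where $H=Tq(b+3)$. It can be instantiated in two ways.*

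1. *From one-way functions, for any $\varepsilon\ge1/\mathrm{poly}(\lambda)$ and any polynomial $q=\omega(\log\lambda)/\varepsilon^2$. The provider keeps a counter, and verification time grows with the number of released models.*
2. *Statelessly from subexponential LPN, for constant $\varepsilon$, with $q\le\lambda^c$ for any constant $c>0$.*

*With $9q^3$ in place of $q$, and any threshold $\Delta$, a variant accepts every resembling host within distance $\Delta$ and rejects hosts farther than $\Delta+\varepsilon$ from all released models.*

For high-dimensional features, resemblance has a simple sufficient condition.

**Corollary 1.2** (informal version of Corollary 5.7). *Suppose the noise is on the output layer, and the normalized features have second-moment matrix of norm at most $\varepsilon^4/(32H)$. Then a host is accepted whenever its agreement with a released model exceeds its expected agreement with a freshly noised copy by $2\varepsilon$. In particular, if the noise changes an expected fraction $\delta$ of the predictions, the fingerprint survives changes to a fraction $\delta-2\varepsilon$ of them.*

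**The optimal radius.** Let $\Delta^*$ be the radius beyond which some fixed classifier comes within that distance of the trained model with non-negligible probability.

**Theorem 1.3** (informal version of Theorem 7.1). *Fix an $O(1)$-resamplable algorithm and a task on which its first stage is deterministic. Assuming one-way functions, every constant radius below $\Delta^*$ is achieved by a covert single-audit scheme with a counter. No undetectable and sound scheme achieves a constant radius above $\Delta^*$, even if it reads the host's code.*

**Limits.** Section 7.2 examines three restrictions in Theorem 1.1.

- Relative to a random oracle private to the provider, some noisy training algorithm has no black-box scheme at all.
- For a family of networks with $n$ features, the optimal number of audits at soundness error $2^{-\lambda}$ is $n/\lambda$, up to a factor $O(\log^2\lambda)$.
- Stateless schemes with constant radius imply pseudorandom codes.

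Our guarantees are asymptotic, and the feature dimension that Corollary 1.2 requires is large. We do not claim that every distilled student resembles its teacher, or that removing the fingerprint ruins the model.

**New tool: embedding bits into predictions.** We give a short procedure that steers a model's labels on secret inputs towards a chosen bit string. Its output density is an explicit product (Lemma 5.3), from which undetectability, covertness and robustness all follow.

### 1.2 Related work

**Fingerprinting weights.** Our definitions adapt those of [LS26]. We also use their idea of obtaining unforgeability from an embedded, authenticated sketch of the model. Their theorem covers all noisy training algorithms, under a different assumption and in a different metric, so ours does not subsume it.

**Certifying ownership by queries.** Adi et al. [ABCP+18] use backdoors as watermarks. The closest theoretical work is by Canetti, Goldwasser and Zamir [CGZ26]. They overwrite a classifier at pseudorandom points and characterize removability by self-correction. Their thief has only oracle access to the marked model, and each model has its own witness. Our adversary has the weights. Bogdanov, Rosen and Vafa [BRV26] obtain statistically undetectable backdoors, and two-query ownership proofs, for a constrained class of networks. These proofs are also specific to each model, and have no robustness guarantee against a host that changes its answers.

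**Watermarking open models.** Christ, Gunn, Malkin and Raykova [CGMR24] add Gaussian noise to the last-layer biases and use that noise as the key. Their guarantee for detection from text concerns an adversary that changes only those biases, under further distributional assumptions.

**Steganography.** A single step of our embedding is the two-try rejection sampler of Hopper, Langford and von Ahn [HLvA02]. Related samplers are combined with pseudorandom codes in [CG24; MMP26]. In those works the sampled symbols are themselves the released object. Here they are the answers of a model to inputs that must remain hidden after the model is released. We use the codes of Christ and Gunn [CG24], whose adaptive robustness was proved in [AACD+25].

## 2 Technical Overview

**How to embed bits into predictions?** The key contains inputs $x_i\leftarrow\nu$ and hash functions $h_i$ from labels to $\{\pm1\}$. To embed a string $c$, train normally and visit the inputs in order. If the label at $x_i$ hashes to $-c_i$, redraw the noise once, preserving the model's behavior on $x_1,\dots,x_{i-1}$. Relative to ordinary training, the result has density $\prod_i(1+c_iZ_i/2)$, where the $Z_i$ do not depend on $c$.

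**Undetectability and covertness.** For uniform $c$, this product averages to 1. The model then has exactly the ordinary distribution and is *independent of the secret inputs*. A pseudorandom $c$ gives the same conclusions against efficient adversaries.

**Robustness from resemblance.** This independence lets us imagine choosing the $x_i$ after the host is fixed. The hash of the host's $i$th answer has correlation $\mathrm{adv}_i/2$ with $c_i$. Here $\mathrm{adv}_i$ is the amount by which the host agrees more with the released model than with a rerun sharing its first $i-1$ traces.

We do not need to understand these conditional reruns. Fixing a few traces conditions on an event of probability much larger than $2^{-H}$, so a coincidence of probability $2^{-H}$ remains unlikely. Resemblance therefore gives $\mathrm{adv}_i\gtrsim\varepsilon$ at every step.

**Repeated audits.** Each audit uses its own segment of the key. Segments are spent in the order in which they were embedded, and this order keeps the unspent inputs hidden.

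## 3 Preliminaries

**Notation.** Logarithms are to base 2. Efficient adversaries are non-uniform circuits of size $\mathrm{poly}(\lambda)$, and hardness is assumed against them. As in [LS26], real arithmetic is treated as exact. The distribution $\nu$ is efficiently samplable, and labels are bit strings of a fixed polynomial length.

A *random hash* is $h(y)=(-1)^{\langle a,y\rangle+a_0}$ for uniform binary $a,a_0$. Each value $h(y)$ is uniform, and

$$\mathbb E_h[h(y)h(y')]=\mathbf 1[y=y'].\tag{1}$$

### 3.1 Cryptography

**Definition 3.1** ($\gamma$-code). A $\gamma$-code of length $\ell$ consists of efficient key generation, an encoder $\mathsf{Enc}$ with outputs in $\{\pm1\}^\ell$, and a deterministic detector $\mathsf{Det}$. It satisfies:

- *Pseudorandomness.* An oracle for $\mathsf{Enc}$ is computationally indistinguishable from one that returns fresh uniform strings.
- *Soundness.* Every fixed string is accepted with negligible probability over the key.
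- *Robustness.* An efficient adversary with the oracle has negligible probability of producing a rejected $z\in\{\pm1\}^\ell$ with $\langle z,c\rangle\ge\gamma\ell$ for some returned $c$.

A stateless $\gamma$-code is a zero-bit pseudorandom code that is adaptively robust to error rate $(1-\gamma)/2$.

**Lemma 3.2** ([CG24], [AACD+25, Theorem 1]). *Assume the $2^{O(\sqrt\lambda)}$-hardness of LPN. For all constants $\gamma,c>0$, there is a stateless $\gamma$-code with $\lambda^{\Omega(1)}\le\ell\le\lambda^c$.*

The upper bound on $\ell$ comes from running the cited construction with a small power of $\lambda$ as its security parameter.

**Lemma 3.3.** *Assume one-way functions, and let $\ell=\mathrm{poly}(\lambda)$ satisfy $\gamma^2\ell=\omega(\log\lambda)$. There is a $\gamma$-code whose encoder keeps a counter and whose detector is given a polynomial upper bound $Q$ on it. A uniform string is accepted with probability at most $Qe^{-\gamma^2\ell/2}$.*

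*Proof.* The $j$th encoding is $\mathsf{PRF}(j)$. The detector accepts $z$ if $\langle z,\mathsf{PRF}(j)\rangle\ge\gamma\ell$ for some $j\le Q$. Robustness is immediate. The other claims follow from PRF security and Hoeffding's inequality. ∎

### 3.2 Probability and algorithms

We use two concentration bounds. If $X_1,\dots,X_\ell\in[-1,1]$ have conditional means $m_i$ given the past, then Azuma's inequality gives $\Pr[|\sum_i(X_i-m_i)|>\eta\ell]\le2e^{-\eta^2\ell/2}$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.

**Lemma 3.4** ([LV06], special case). *Suppose we are given a membership oracle for a convex body $K\subseteq B(0,R)\subseteq\mathbb R^n$, and a ball of radius $r$ inside $K$. The standard Gaussian conditioned on $K$ can be sampled to statistical distance $\eta$ in time $\mathrm{poly}(n,R,\log(1/r),\log(1/\eta))$.*

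**Lemma 3.5** ([GS99]). *Given $N$ points in $\mathbb F^2$, where $\mathbb F$ is a field of polynomial size, one can list in polynomial time all polynomials of degree at most $e$ that pass through more than $\sqrt{eN}$ of them.*

## 4 New Definitions

### 4.1 Black-box fingerprinting

Weights $w$ define an efficiently computable classifier $f_w$. A *host* is a polynomial-size randomized circuit from inputs to labels. Its coins are fresh on every query and are included in the probability defining $\mathrm{agr}(F,w)$.

**Definition 4.1.** A *$T$-audit scheme* for a training algorithm $\mathsf{Train}$ consists of three efficient algorithms. $\mathsf{Gen}$ outputs a key $\mathsf{sk}$. Given a data distribution $D$ and a specification, $\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$ outputs weights. For $t\in[T]$, $\mathsf{Ver}^F(\mathsf{sk},t)$ queries a host and accepts or rejects.

The scheme is *undetectable* if oracles for $\mathsf{FP}$ and $\mathsf{Train}$, queried on adaptively chosen $(D,\mathsf{spec})$, are computationally indistinguishable. It is *sound* if every fixed host is accepted with negligible probability in each audit.

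In the *audit game*, an efficient adversary has an oracle for $\mathsf{FP}$. In round $t$ it submits a host $F_t$, and then learns the queries and verdict of $\mathsf{Ver}^{F_t}(\mathsf{sk},t)$. Let $\mathcal W_t$ be the set of weights returned before that submission.

**Definition 4.2.** The scheme is:

- *$\Phi$-robust* if, except with negligible probability, every $F_t$ that satisfies $\Phi(F_t,w)$ for some $w\in\mathcal W_t$ is accepted. It is *$\Delta$-robust* if this holds for the predicate $d(F,w)\le\Delta$.
- *$\Delta$-unforgeable* if, except with negligible probability, every accepted $F_t$ has $d(F_t,w)\le\Delta$ for some $w\in\mathcal W_t$.
- *Covert* if its queries are non-adaptive and, for every $t$, an adversary that has played $t-1$ rounds cannot distinguish the queries of audit $t$ from independent samples of $\nu$. The adversary keeps its oracle throughout.

### 4.2 Resemblance

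We view training as two stages. The first produces a $\mathsf{state}$, such as the clean weights. The second draws $w$ from a distribution $\mu=\mu_{\mathsf{state}}$.

**Definition 4.3.** Let $0<\varepsilon\le1$. A host $F$ *$(\varepsilon,H)$-resembles* $w$ if

$$\Pr_{v\leftarrow\mu}\big[\mathrm{agr}(F,v)>\mathrm{agr}(F,w)-\varepsilon\big]\le2^{-H},$$

where $\mu$ belongs to the state from which $w$ was produced.

Correctness in the sense of [LS26] is the case $F=f_w$. It follows from robustness to resemblance whenever a rerun comes within distance $\varepsilon$ of $f_w$ with probability at most $2^{-H}$.

## 5 Robust Fingerprinting

### 5.1 Resamplable training algorithms

**Definition 5.1.** A two-stage training algorithm is *$b$-resamplable* if the following are efficiently computable from the state.

1. A trace $\mathrm{tr}(w,x)\in\{0,1\}^b$ which, together with $x$, determines $f_w(x)$.
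2. A sampler that takes $1^L$ and a list of constraints $\mathrm{tr}(v,x_j)=\tau_j$. If the constraints have $\mu$-probability at least $2^{-L}$, its output is within statistical distance $2^{-L}$ of $\mu$ conditioned on them.

**Proposition 5.2.** *Suppose the second stage adds isotropic Gaussian noise $g$ to some of the weights. Suppose also that there is a $b$-bit trace for which each constraint $\mathrm{tr}(w,x)=\tau$ is an efficiently computable system of linear inequalities in $g$. Then the algorithm is $b$-resamplable.*

*Proof.* Rescale so that $g$ is a standard Gaussian in $\mathbb R^n$. Up to a null set, the constraints define a polyhedron $K$ of Gaussian measure at least $2^{-L}$. Put $R=\sqrt n+2\sqrt{L+1}$ and $K'=K\cap B(0,R)$. The Gaussian mass outside this ball is at most $2^{-2L-2}$. Conditioning on $K'$ instead of $K$ therefore costs at most $2^{-L-2}$ in statistical distance.

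The Gaussian density is at most 1, so $K'$ has volume at least $2^{-L-1}$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $K'$ is at most that of $B(0,R)$. Hence $K'$ contains a ball of radius $2^{-\mathrm{poly}(n,L)}$. Convex programming finds such a ball, and Lemma 3.4 applies. ∎

**Output-layer noise.** Let

$$f_w(x)=\arg\max_{y\in Y}\ \big(a_y(x)+\langle g_y,\phi(x)\rangle\big),\tag{2}$$

where $|Y|\le\mathrm{poly}(\lambda)$ and the $g_y$ are independent $N(0,\sigma^2I)$ vectors. The clean scores $a_y$ and the backbone $\phi$ belong to the state and are arbitrary efficient functions. Noise in earlier layers can be placed in the state too. The event that $y$ wins is a system of linear inequalities, so the label itself is a trace. This covers the greedy next-token prediction of a language model with an untied, noisy output matrix.

**Noise in every layer.** Consider a fully connected network with any activation function, which rounds each pre-activation to $p$ bits. Take the list of rounded pre-activations as the trace. Given the values in earlier layers, each value confines one linear function of the noise to an interval. Thus $b$ is $p$ times the number of neurons.

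### 5.2 Embedding bits into predictions

Fix a state, inputs $x_1,\dots,x_M$ and hashes $h_1,\dots,h_M$. The *level-$i$ cell* of $w$ is

$$C_i(w)=\{v:\mathrm{tr}(v,x_j)=\mathrm{tr}(w,x_j)\text{ for all }j\le i\}.$$

We embed symbols $c_i\in\{-1,0,1\}$, where $c_i$ may depend on the level-$(i-1)$ cell. The symbol 0 and this dependence are used only in Section 6.

> **Embed**
> 1. Sample $w\leftarrow\mu$.
> 2. For $i=1,\dots,M$: if $h_i(f_w(x_i))=-c_i$, replace $w$ by one fresh sample from $\mu$ conditioned on $C_{i-1}(w)$.
> 3. Return $w$.

After step $i$, the trace at $x_i$ never changes. Define

$$Z_i(w)=h_i(f_w(x_i))-\mathbb E_{v\leftarrow\mu\mid C_{i-1}(w)}\big[h_i(f_v(x_i))\big].$$

**Lemma 5.3.** *With exact conditional sampling, the output of Embed has density*

$$\rho_M(w)=\prod_{i=1}^M\Big(1+\tfrac12c_iZ_i(w)\Big)$$

*with respect to $\mu$. Moreover, with probability at least $1-2^{-M}$ it satisfies*

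$$\mu(C_M(w))\ge2^{-M(b+2)}.\tag{3}$$

*Proof.* Suppose the density after $i-1$ steps is the partial product $\rho_{i-1}$. This function is constant on level-$(i-1)$ cells. So, given its cell $C$, the current $w$ has law $\mu\mid C$.

Step $i$ stays inside $C$, and does nothing if $c_i=0$. Otherwise the new density with respect to $\mu\mid C$ is

$$\mathbf 1[h_i(f_w(x_i))=c_i]+\Pr_{v\leftarrow\mu\mid C}[h_i(f_v(x_i))=-c_i]=1+\tfrac12c_iZ_i(w).$$

This proves the formula by induction.

Each factor lies in $[0,2]$, so $\rho_M\le2^M$. There are at most $2^{Mb}$ level-$M$ cells, and those violating (3) have total $\mu$-mass at most $2^{-2M}$. The output lands in one with probability at most $2^{-M}$. ∎

Every cell used during a run contains the final cell. We implement Embed with the sampler of Definition 5.1 and $L=M(b+2)+\lambda$. For $M=\omega(\log\lambda)$, (3) shows that this changes the run by negligible statistical distance. From now on we ignore this error.

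### 5.3 Fingerprinting construction

Fix an $(\varepsilon/4)$-code of length $\ell$.

> **Gen.** Sample $T$ independent *segments*. Each holds a code key and $\ell$ pairs $(x_i,h_i)$, with $x_i\leftarrow\nu$ and $h_i$ a random hash. Number the pairs consecutively, segment by segment.
>
> **FP.** Run the first stage of Train. Draw one codeword under each segment's key, concatenate them into $c$, and return the output of Embed.
>
> **Ver**$^F(\mathsf{sk},t)$. For each $i$ in segment $t$, compute $z_i=h_i(F(x_i))$. Return $\mathsf{Det}(z)$ under that segment's code key.

Neither Gen nor Ver depends on the training algorithm.

#### 5.3.1 Construction guarantees

**Theorem 5.4** (Robust fingerprinting). *Let Train be $b$-resamplable, let $T\le\mathrm{poly}(\lambda)$, and let $\varepsilon\ge1/\mathrm{poly}(\lambda)$. Assume an $(\varepsilon/4)$-code of length $\ell$ with $\varepsilon^2\ell=\omega(\log\lambda)$. Then the construction is an undetectable, sound and covert $T$-audit scheme with $q=\ell$ queries per audit. It is robust to $(\varepsilon,H)$-resemblance for $H=Tq(b+3)$. It is stateless if the code is.*

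Lemmas 3.3 and 3.2 give the two instantiations in Theorem 1.1.

#### 5.3.2 Proofs

So that Section 6 can reuse the analysis, we allow slightly more general segments. A segment has $q$ positions, divided into *blocks* of length $\ell$, and may hold several code keys.

- A *code block* embeds a fresh codeword under one of its segment's keys. The choice of key may depend on earlier traces and on that segment's secrets.
- A *sketch block* has $c_i=0$ throughout.

Let $M=Tq$. Since $M\ge\ell=\omega(\log\lambda)$, all returned weights satisfy (3) except with negligible probability.

Fix a round $t$, and give the adversary all of segments $1,\dots,t-1$. It can then simulate the earlier audits itself. It suffices to analyze the single host $F$ that it submits in round $t$, and to take a union bound over $t$. Call this experiment $\mathsf{Real}_t$.

Let $\mathsf{Ideal}_t$ be the same experiment with every codeword in segments $t,\dots,T$ replaced by a fresh uniform string. By a hybrid over the code keys, the two experiments are indistinguishable to an efficient observer who sees everything except the code keys and encoder coins of those segments.

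**The structure of $\mathsf{Ideal}_t$.** Let $M_0=(t-1)q$. Consider one call to FP, and fix the state and the encoder coins of the earlier segments. Average the density of Lemma 5.3 over the uniform symbols. Every factor with $i>M_0$ averages to 1, which gives two facts.

- **(I1)** The output $w$ has density $\rho_{M_0}$, which does not depend on segments $t,\dots,T$.
- **(I2)** Given $w$ and all the pairs $(x_i,h_i)$, the uniform symbols are independent, and $c_i$ has mean $Z_i(w)/2$.

We may therefore generate $\mathsf{Ideal}_t$ in a different order. First run the adversary to completion, using (I1). Then, for $i=M_0+1,M_0+2,\dots$, sample $(x_i,h_i)$, the answer $F(x_i)$, and the $i$th symbol of each call, using (I2).

For each returned $w$, define

$$\mathrm{adv}_i(F,w)=\mathrm{agr}(F,w)-\mathbb E_{v\leftarrow\mu\mid C_{i-1}(w)}[\mathrm{agr}(F,v)].$$

**Lemma 5.5.** *In $\mathsf{Real}_t$, except with negligible probability, the following holds for every returned $w$, with its embedded string $c$, and every block $J$ of segment $t$. If $J$ is a code block, then*

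$$\Big|\frac1\ell\sum_{i\in J}\Big(c_iz_i-\tfrac12\mathrm{adv}_i(F,w)\Big)\Big|\le\frac\varepsilon5.\tag{4}$$

*If $J$ is a sketch block, then*

$$\Big|\frac1\ell\sum_{i\in J}h_i(f_w(x_i))\,z_i-\mathrm{agr}(F,w)\Big|\le\frac\varepsilon5.\tag{5}$$

*Proof.* Start in $\mathsf{Ideal}_t$, generated in the order above. Before step $i$, the host, $w$ and $C_{i-1}(w)$ are fixed, while $(x_i,h_i)$ is fresh. By (1), the conditional mean of $h_i(f_v(x_i))z_i$ is $\mathrm{agr}(F,v)$ for every fixed $v$. Taking $v=w$ identifies the conditional means in (5). In a code block, (I2) gives

$$\mathbb E[c_iz_i\mid\text{past}]=\tfrac12\mathbb E[Z_i(w)z_i\mid\text{past}]=\tfrac12\mathrm{adv}_i(F,w).$$

By Azuma's inequality, each left-hand side in (4) and (5) exceeds $\varepsilon/10$ with probability at most $2e^{-\varepsilon^2\ell/200}$. This is negligible, even after a union bound over calls and blocks.

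Now consider an observer who estimates all these left-hand sides to within $\varepsilon/20$. It can do so efficiently, with negligible failure probability, by drawing fresh inputs and using the conditional sampler. The sampler is accurate in both experiments by (3). The observer uses none of the hidden code keys.

In $\mathsf{Ideal}_t$, all its estimates are at most $3\varepsilon/20$ except with negligible probability. The same must hold in $\mathsf{Real}_t$, where the true values are therefore at most $\varepsilon/5$. ∎

*Proof of Theorem 5.4.*

**Undetectability.** In $\mathsf{Ideal}_1$, fact (I1) says that each output has density 1. It is thus distributed exactly as an output of Train.

**Soundness.** For a fixed host, $z$ is uniform and independent of the code key. Soundness of the code applies.

**Covertness.** Pass from $\mathsf{Real}_t$ to $\mathsf{Ideal}_t$, whichever list of inputs the adversary is shown. By (I1), the inputs of segment $t$ are then independent samples of $\nu$, independent of all oracle answers. The two lists give identical views.

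**Robustness.** Suppose that $F$ resembles a returned $w$, and that (3) and (4) hold. Let

$$A=\{v:\mathrm{agr}(F,v)>\mathrm{agr}(F,w)-\varepsilon\}.$$

Since $C_{i-1}(w)\supseteq C_M(w)$, for every $i$ we have

$$\mu\big(A\mid C_{i-1}(w)\big)\le2^{-M(b+3)}\cdot2^{M(b+2)}=2^{-M}.$$

The difference $\mathrm{agr}(F,w)-\mathrm{agr}(F,v)$ is at least $\varepsilon$ outside $A$, and at least $-1$ on $A$. Hence $\mathrm{adv}_i(F,w)\ge\varepsilon-2^{1-M}$. By (4), for large $\lambda$, every code block $J$ of segment $t$ satisfies

$$\frac1\ell\sum_{i\in J}c_iz_i\ \ge\ \frac\varepsilon2-2^{-M}-\frac\varepsilon5\ \ge\ \frac\varepsilon4.\tag{6}$$

The string $z$ is produced efficiently with only oracle access to the relevant encoder. By robustness of the code, it is rejected while satisfying (6) with only negligible probability. ∎

Resemblance need not be efficiently decidable. The proof uses it only to derive (6), and no reduction has to test it.

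### 5.4 An explicit threshold for output-layer noise

Consider the model (2) with $\phi(x)\ne0$, and put $u(x)=\phi(x)/\|\phi(x)\|_2$. Call the backbone *$k$-spread* if $\|\mathbb E_{x\leftarrow\nu}[u(x)u(x)^\top]\|_{op}\le1/k$.

**Lemma 5.6.** *For a $k$-spread backbone and any host $F$,*

$$\Pr_{v\leftarrow\mu}\big[\mathrm{agr}(F,v)>\mathbb E_{v'\leftarrow\mu}\,\mathrm{agr}(F,v')+\varepsilon\big]\le e^{-\varepsilon^4k/32}.$$

*Proof.* Let $G$ be the standard Gaussian matrix with rows $g_y/\sigma$. Divide all scores at $x$ by $\sigma\|\phi(x)\|_2$. Let $m_G(x,y)$ be the resulting score of $y$ minus the largest other score. Let $\psi$ equal 0 below $-\varepsilon$, equal 1 above 0, and be linear in between. Put $\Psi(G)=\mathbb E[\psi(m_G(x,F(x)))]$, where the expectation is over $x$ and the host's coins. Then $\Psi(G)\ge\mathrm{agr}(F,v)$.

For fixed $(x,y)$, the margin is a standard Gaussian plus an independent variable. Its density is therefore at most $1/\sqrt{2\pi}$, and $\mathbb E\Psi\le\mathbb E\,\mathrm{agr}(F,v)+\varepsilon/2$.

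Changing $G$ by a matrix $E$ changes the margin by at most $2\|Eu(x)\|_2$. Also $\mathbb E_x\|Eu(x)\|_2\le\|E\|_F/\sqrt k$. Thus $\Psi$ is $2/(\varepsilon\sqrt k)$-Lipschitz. Gaussian concentration with deviation $\varepsilon/2$ gives the claim. ∎

Let $f_0=\arg\max_ya_y$ be the clean classifier. Let $\delta=\mathbb E_{v\leftarrow\mu}\,d(f_0,v)$ be the expected fraction of predictions changed by the noise.

**Corollary 5.7.** *In Theorem 5.4, except with negligible probability, the verifier accepts $F$ whenever some returned $w$ has a $k$-spread backbone with $k\ge32H/\varepsilon^4$ and*

$$\mathrm{agr}(F,w)\ge\mathbb E_{v\leftarrow\mu}\,\mathrm{agr}(F,v)+2\varepsilon.\tag{7}$$

*Condition (7) holds whenever $d(F,w)\le\delta-2\varepsilon$.*

*Proof.* Lemma 5.6 turns (7) into $(\varepsilon,H)$-resemblance.

At each input, the scores receive i.i.d. noise. Exchanging the noise of any label $y$ with that of $f_0(x)$ turns a win for $y$ into a win for $f_0(x)$. So $f_0(x)$ is a most likely label, and $\mathbb E_v\,\mathrm{agr}(F,v)\le1-\delta$ for every $F$. The last claim follows. ∎

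### 5.5 Discussion

These guarantees depend only on the function that the host computes. Permuting, rescaling or obfuscating the weights while preserving that function has no effect on verification. Fine-tuning, quantization, distillation and query filtering are covered whenever the resulting host resembles the released model.

Condition (7) can also hold at distances much greater than $\delta$. A student may disagree with its teacher on many inputs and still be detected, provided it has inherited enough of the teacher's chance decisions.

## 6 Unforgeable Fingerprinting

To reject distant hosts, the verifier must estimate its distance from a model it has never seen. We first freeze the model's answers on a sketch block, and then embed an authenticated copy of those answers.

A host that mixes several models may trigger several code keys at once. We therefore decode to a list.

### 6.1 Construction

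Fix a threshold $\Delta$ and a prime $B\in[4\ell^2,8\ell^2]$. Each segment holds:

- a key for a PRF $\mathsf{MAC}:\{\pm1\}^\ell\to\{\pm1\}^\ell$;
- independent code keys $k_\beta$ for $\beta\in\mathbb F_B$;
- a sketch block $J_*$, followed by code blocks $J_\alpha$ for $\alpha\in\mathbb F_B$.

> **FP.** Run the first stage of Train, and then Embed. In each segment, after the sketch block, set $s=(h_i(f_w(x_i)))_{i\in J_*}$. Let $P\in\mathbb F_B[X]$ have the $2\ell$ entries of $(s,\mathsf{MAC}(s))$ as its coefficients. In block $J_\alpha$, embed a fresh codeword under $k_{P(\alpha)}$.
>
> **Ver.** Compute $z$ on segment $t$, and form $S=\{(\alpha,\beta):\mathsf{Det}_{k_\beta}(z_{J_\alpha})=1\}$. Reject if $|S|>B\ell$. Otherwise list all polynomials of degree less than $2\ell$ whose graphs lie in $S$. Accept if one of them encodes a pair $(s,\mathsf{MAC}(s))$ with $\langle s,z_{J_*}\rangle/\ell\ge1-\Delta-\varepsilon/2$.

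The list can be computed by Lemma 3.5, since $\sqrt{2\ell\cdot B\ell}\le B/\sqrt2<B$. Traces are frozen as Embed proceeds, so $s$ is also the sketch of the final weights.

**Theorem 6.1** (Robust and unforgeable fingerprinting). *Assume the hypotheses of Theorem 5.4 and one-way functions. This construction is undetectable, sound and covert, with $q=(B+1)\ell\le9\ell^3$ queries per audit. For $H=Tq(b+3)$, it is robust to the predicate "$F$ $(\varepsilon,H)$-resembles $w$ and $d(F,w)\le\Delta$". It is also $(\Delta+\varepsilon)$-unforgeable.*

### 6.2 Security proofs

The scheme has the form analyzed in Section 5.3.2. Undetectability, covertness, Lemma 5.5 and (6) therefore carry over. Fix a round $t$.

**The list is short.** Let $\eta$ be the negligible soundness error of the code. For a fixed string, the $B$ detectors accept independently. At least $\ell$ of them accept with probability at most $(B\eta)^\ell$. A union bound over all strings gives $(2B\eta)^\ell$, which is negligible. Outside this event, $|S|\le B\ell$ for every host.

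**Robustness.** Suppose that $F$ resembles $w$ and $d(F,w)\le\Delta$. Let $P$ be the polynomial embedded in segment $t$ of $w$. By (6) and robustness of the code, every point $(\alpha,P(\alpha))$ lies in $S$, except with negligible probability. So $P$ is listed, and its tag is valid. By (5), its sketch has correlation at least $1-\Delta-\varepsilon/5$ with $z_{J_*}$. The verifier accepts.

**Unforgeability.** Replace the MAC of segment $t$ by a random function. Until the list has been computed, this function is evaluated only on sketches of returned weights. A listed pair with any other sketch has a valid tag with probability $2^{-\ell}$, and the list has polynomial size. By PRF security, the real verifier also finds a valid tag on a new sketch with only negligible probability.

Thus, except with negligible probability, acceptance comes from the sketch of some $w\in\mathcal W_t$. Then (5) gives $d(F,w)\le\Delta+\varepsilon/2+\varepsilon/5<\Delta+\varepsilon$.

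**Soundness.** This is unforgeability against an adversary that never calls FP. ∎

## 7 Optimality and Limits

### 7.1 The optimal radius

Fix one task $(D,\mathsf{spec})$ for each $\lambda$, and restrict the oracles to it. Suppose the first stage is deterministic on this task, so that Train has output law $\mu$.

Call $\mu$ *$\Delta$-unguessable* if $\sup_F\Pr_{w\leftarrow\mu}[d(F,w)\le\Delta]$ is negligible. The supremum is over all randomized functions, efficient or not. Let $\Delta^*$ be the supremum of the constants $\Delta\ge0$ with this property, or 0 if there are none.

**Theorem 7.1.** *In this setting, let Train be $O(1)$-resamplable and let $\Delta\in[0,1]$ be constant.*

1. *If $\Delta<\Delta^*$ and one-way functions exist, there is an undetectable, sound, covert and $\Delta$-robust single-audit scheme with a counter.*
2. *If $\Delta>\Delta^*$, no undetectable and sound scheme is $\Delta$-robust, even if its verifier reads the host's circuit.*

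*Proof.* For (1), choose a constant $\varepsilon>0$ with $\Delta+\varepsilon<\Delta^*$. There is $H=\omega(\log\lambda)$, with $H\le\lambda$, such that every $F$ satisfies $\Pr_v[d(F,v)\le\Delta+\varepsilon]\le2^{-H}$. Consequently $d(F,w)\le\Delta$ implies $(\varepsilon,H)$-resemblance. Apply Theorem 5.4 and Lemma 3.3, giving the scheme the length parameter $\ell=\lfloor H/(b+3)\rfloor$.

For (2), choose $\Delta'\in(\Delta^*,\Delta)$ and put $\eta=(\Delta-\Delta')/4$. For infinitely many $\lambda$, there is a function $F_0$ for which $A=\{w:d(F_0,w)\le\Delta'\}$ has measure at least $1/\mathrm{poly}(\lambda)$.

We first replace $F_0$ by a circuit. Let $F$ be the plurality vote of $K=\lceil\eta^{-2}\rceil$ independent models drawn from $\mu\mid A$. At an input $x$, let $\pi$ be the law of their labels and let $\hat\pi$ be the empirical law. Since $\mathbb E\|\hat\pi-\pi\|_2\le K^{-1/2}\le\eta$,

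$$\mathbb E\,\pi(F(x))\ \ge\ \mathbb E\max_y\hat\pi(y)-\eta\ \ge\ \max_y\pi(y)-\eta.$$

At $x$, no predictor succeeds with probability above $\max_y\pi(y)$, and this includes $F_0$. Hence some fixed choice of $F$ has $\mathbb E_{w\leftarrow\mu\mid A}\,d(F,w)\le\Delta'+\eta$. By Markov's inequality,

$$\Pr_{w\leftarrow\mu}[d(F,w)\le\Delta'+2\eta]\ge\eta\,\mu(A).$$

The distance $d(F,w)$ can be efficiently estimated to within $\eta$. By undetectability, a fingerprinted $w$ therefore satisfies $d(F,w)\le\Delta$ with non-negligible probability. But $F$ is fixed, so soundness forces its rejection. This contradicts robustness. ∎

### 7.2 Necessity of the restrictions

**Noise alone is not enough.** Let Train output a vector $w$ of Gaussian weights, stored to finite precision. Let $f_w(x)=O(w,x)$ for a random oracle $O$ with one-bit outputs. These weights are pure noise, the most favorable case for a verifier that reads them. We give $O$ to FP but not to Gen or Ver, just as our verifier has no access to the architecture.

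**Proposition 7.2.** *Suppose a black-box scheme for this algorithm has soundness error $\alpha$, and FP makes at most $r$ queries to $O$. Then the first model it releases is accepted with probability at most $(r+1)\alpha$.*

*Proof.* We follow the standard argument for black-box steganography [DIRR09]. List the distinct $w$ that FP queries or outputs, in order of first appearance. There are at most $r+1$ of them. When $w$ first appears, $O(w,\cdot)$ is a uniformly random function independent of the key.

A verifier making $q$ queries cannot distinguish such a function from a $q$-wise independent circuit. So each position in the list contributes at most $\alpha$ to the acceptance probability. Sum over the list. ∎

**The number of audits is bounded.** Let $\nu$ be uniform on $\{0,1\}^\lambda$, let $Y=\{\pm1\}$, and let $n=\mathrm{poly}(\lambda)$ with $n=\omega(\lambda)$. The specification is a circuit $\phi:\{0,1\}^\lambda\to\{\pm1\}^n$. Train outputs $\phi$ and the output layer of (2), with $a_y=0$, $\sigma=1$ and weights rounded to $p=\lceil\log^2\lambda\rceil$ bits. Ties are broken by the first coordinate of $\phi(x)$.

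**Theorem 7.3.** *Fix a constant $\Delta\in(0,1/2)$. Consider undetectable schemes for this family that have soundness error at most $2^{-\lambda}$, make at most $q=\mathrm{poly}(\lambda)$ queries per audit regardless of $\phi$, and are $\Delta$-robust whenever $\phi$ is $(n/2)$-spread. Every such scheme has $T\le(4np+2)/\lambda$ for large $\lambda$. Assuming one-way functions, there is one with a counter and $T=\Omega(n/\lambda)$.*

*Proof.* For the upper bound, we may truncate the game and assume that $T$ is polynomial and at least 2. The adversary chooses $\phi$ from a $Tq$-wise independent family. Pairwise independence gives

$$\mathbb E_\phi\big\|\mathbb E_x[uu^\top]-I/n\big\|_F^2\le2^{-\lambda},$$

so $\phi$ is $(n/2)$-spread except with negligible probability.

The adversary requests one model. By undetectability, except with negligible probability, that model consists of $\phi$ and one of $2^{2np}$ possible output layers.

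In each round the adversary submits this model with one change: every input queried in an earlier round gets a newly drawn uniform label. The resulting host is within distance $Tq2^{-\lambda}$ of the model. By robustness, all $T$ audits accept with probability $1-o(1)$.

Let $\alpha_t(\mathsf{sk})$ be the probability that audit $t$ accepts a uniformly random function. By soundness and Markov's inequality, all $\alpha_t(\mathsf{sk})$ are at most $2^{-\lambda/2}$, except with probability $T2^{-\lambda/2}$ over the key. Fix such a key.

Now fix any output layer, and imagine running the attack with it. Negating $\phi(x)$ negates the label. Over the choice of $\phi$, the labels at the at most $Tq$ distinct queried inputs are therefore independent and uniform. Inputs from earlier rounds receive new uniform labels too. So each audit sees an independent random function, and all of them accept with probability at most $2^{-\lambda T/2}$.

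A union bound over output layers covers the one that FP chose. Thus $2^{2np-\lambda T/2}\ge1/2$ for large $\lambda$, which is the stated bound.

For the construction, take $\varepsilon=(1/2-\Delta)/3$ and use Lemma 3.3. The received string is uniform for any fixed host, so some $\ell=\Theta(\lambda)$ gives soundness error $2^{-\lambda}$. Here $b=1$, $k=n/2$ and $\delta=1/2$. Corollary 5.7 therefore gives radius $1/2-2\varepsilon$ around the unrounded model, for some $T=\Omega(n/\lambda)$.

Round the weights after embedding. Under $\mu$, rounding changes a negligible expected fraction of the labels, because the normalized margin has bounded density. The fraction changed can be efficiently estimated. By undetectability, it is below $\varepsilon$ for fingerprinted weights too, except with negligible probability. The remaining radius is $1/2-3\varepsilon=\Delta$. ∎

**Stateless schemes need pseudorandom codes.** Let $\nu$ be uniform on $[n]$, and use (2) with two labels, $a_y=0$ and $\phi(x)=e_x$. The table of labels is then a uniform string.

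**Proposition 7.4.** *For $\Delta<1/2$, a stateless, undetectable, sound and $\Delta$-robust scheme for this task yields a stateless $(1-2\Delta)$-code of length $n$.*

*Proof.* Encode by running FP and returning the table of labels. Detect by running the first audit on the given table, with the verifier's coins included in the key. Pseudorandomness, soundness and robustness of the code follow from undetectability, soundness and robustness of the scheme, respectively. ∎

## References

[AACD+25] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. "Ideal pseudorandom codes". STOC 2025. arXiv:2411.05947.

[ABCP+18] Y. Adi, C. Baum, M. Cisse, B. Pinkas, J. Keshet. "Turning your weakness into a strength: Watermarking deep neural networks by backdooring". USENIX Security 2018.

[BRV26] A. Bogdanov, A. Rosen, N. Vafa. "Statistically undetectable backdoors in deep neural networks". arXiv:2607.09532, 2026.

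[CG24] M. Christ, S. Gunn. "Pseudorandom error-correcting codes". CRYPTO 2024.

[CGMR24] M. Christ, S. Gunn, T. Malkin, M. Raykova. "Provably robust watermarks for open-source language models". arXiv:2410.18861, 2024.

[CGZ26] R. Canetti, S. Goldwasser, O. Zamir. "Proofs of ownership for machine learning models". arXiv:2606.30423, 2026.

[DIRR09] N. Dedić, G. Itkis, L. Reyzin, S. Russell. "Upper and lower bounds on black-box steganography". Journal of Cryptology, 2009.

[GS99] V. Guruswami, M. Sudan. "Improved decoding of Reed–Solomon and algebraic-geometry codes". IEEE Transactions on Information Theory, 1999.

[HLvA02] N. Hopper, J. Langford, L. von Ahn. "Provably secure steganography". CRYPTO 2002.

[LS26] H. Lin, K. Shahabi. "A cryptographic perspective on fingerprinting machine learning model weights". Manuscript, October 2026.

[LV06] L. Lovász, S. Vempala. "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization". FOCS 2006.

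[MMP26] N. Mazor, A. Morgan, R. Pass. "Can we watermark low-entropy LLM outputs?" arXiv:2604.12051, 2026.
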